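# Finding an efficient solution of a multiobjective linear fractional programming problem under external stability alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proposes an iterative algorithm for multiobjective linear fractional programming (MOLFP) problems with $p$ objectives, rational data and a possibly unbounded feasible polyhedron. If the nondominated set is externally stable, the algorithm finds an efficient solution at least as good as a given feasible point. It solves $O(\varphi^p)$ linear programs, where $\varphi=1.618\ldots$ is the golden ratio, and runs in polynomial time for every fixed $p$. A deterministic method that sees the feasible region only through weighted-sum problems with lower bounds on the objectives needs $\Omega(\varphi^p/\sqrt p)$ such problems in the worst case. When $p$ is part of the input, the task is NP-hard even on externally stable instances.

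*Keywords:* Multiple objective programming; Fractional programming; External stability; Iterative methods; Computational complexity.

## 1. Introduction

In an MOLFP problem, several quotients of affine functions are to be maximized simultaneously over a polyhedron. Such quotients model productivity, profitability and other rates [1]. A basic task is to replace a feasible point by an efficient solution that is at least as good in every objective.

Kornbluth and Steuer [2] computed weakly efficient vertices by a simplex-type procedure. Costa [3] obtained efficient solutions from weighted sums of the ratios. Valipour, Yaghoobi and Mashinchi [4] extended Dinkelbach's method [5] to an iteration that solves only linear programs and converges to an efficient solution. They assume that the feasible region is compact, and deduce that the nondominated set is externally stable, meaning that every inefficient point is dominated by an efficient one. External stability says exactly that the basic task has a solution for every starting point. It is therefore natural to ask whether this property alone allows linear programming to do the task, and at what cost.

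For linear objectives, one linear program suffices on any polyhedron, as shown by Ecker and Kouada [6] and Benson [7]. For ratios on a polytope, $p$ linear programs suffice by lexicographic maximization. For ratios on an unbounded polyhedron, Huong, Yao and Yen [8] studied proper efficiency, and Huong [9] gave conditions for approximate efficiency. For polynomial objectives, Kim, Pham and Tuyen [10] and Jiao, Lee and Pham [11] gave existence conditions. The general algorithms of real algebraic geometry [12] can find an efficient solution whenever there is one, but their bounds are exponential in the number of variables even for $p=2$. We know of no earlier finite method based on linear programming under external stability alone.

This paper gives such a method. It solves $O(\varphi^p)$ linear programs, however many variables and constraints there are (Theorem 4.5). Among deterministic methods based on weighted sums and bounds on the objectives, this count is optimal up to a factor $O(\sqrt p)$ (Theorem 5.1). Unless P = NP, no method of any kind is polynomial when $p$ varies (Theorem 5.2). Two of our tools are classical: computation with infinitesimals [12,13], and McMullen's upper bound theorem [14], which is the source of the golden ratio.

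Section 2 fixes the notation and collects these tools. Section 3 shows how existing techniques fail without compactness. The algorithm and its analysis are in Section 4. Section 5 contains an example and the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We consider, for $p\ge2$, the problem

$$\max\ Z(x)=(z_1(x),\dots,z_p(x))\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.\tag{1}$$

Here $z_i=N_i/D_i$, the functions $N_i,D_i$ are affine, $D_i>0$ on $X$, and all data are rational. The set $X$ may be unbounded. Free variables in our examples stand for differences of nonnegative ones. A rational point $x^0\in X$ is given, and $L$ is the encoding length of (1) together with $x^0$.

Vector inequalities are componentwise. We write $\mathbf 1_J$ for the indicator vector of $J$, and $\mathbf 1$ for the vector of ones. A point $u$ of a set is *maximal* if no other point $y$ of the set satisfies $y\ge u$.

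**Definition 2.1** (See for instance [15]). The set $Y_N$ of maximal points of $Y=Z(X)$ is the *nondominated set*, and $x\in X$ is *efficient* if $Z(x)\in Y_N$. The set $Y_N$ is *externally stable* if for every $x\in X$ there is an efficient $\bar x$ with $Z(\bar x)\ge Z(x)$.

The set $X(\lambda)=\{x\in X:Z(x)\ge\lambda\}$ is a polyhedron, so one linear program decides whether it is empty. If it is not empty, the supremum of $z_i$ over it, attained or not, is the value of the Charnes–Cooper linear program [16].

**Definition 2.2.** A statement about $e\in\mathbb R^k$ holds *eventually* if it holds for all sufficiently small $e_1>0$, all $e_2>0$ that are sufficiently small depending on $e_1$, and so on.

A nonzero rational function eventually has a constant nonzero sign. This makes $K_k=\mathbb Q(\varepsilon_1,\dots,\varepsilon_k)$ an ordered field, with $K_0=\mathbb Q$. If $\nu\in K_k^q$ and $S\subset\mathbb R^q$ is semialgebraic, then $\nu(e)$ is either eventually in $S$ or eventually outside $S$. In the first case we write $\nu\in S$.

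Linear programs can be solved over $K_k$ (compare [13]). Feasibility and optimality of a basis depend on finitely many signs, so the answer is eventually correct for the real program at $e$.

For $\nu\in K_k^q$, let $V(\nu)\subset K_k^q$ be the span of $\partial\nu/\partial\varepsilon_1,\dots,\partial\nu/\partial\varepsilon_k$. Let $\mathcal A(\nu)$ be the smallest real algebraic set containing all values of $\nu$. It is irreducible, and its dimension is the rank of the Jacobian, that is, $\dim V(\nu)$.

**Lemma 2.1.** *Fix finitely many semialgebraic subsets of $\mathcal A(\nu)$ and finitely many semialgebraic real functions on $\mathcal A(\nu)$. Eventually, $\nu(e)$ has a neighbourhood $M$ in $\mathcal A(\nu)$ with the following properties:*

1. *$M$ is a smooth manifold, and the partial derivatives of $\nu$ at $e$ span its tangent space at $\nu(e)$;*
2. *each of the subsets contains $M$ or misses $M$;*
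3. *each of the functions is continuous on $M$.*

**Proof.** Let $d=\dim\mathcal A(\nu)$. The singular points, the relative boundaries of the subsets and the discontinuities of the functions form a semialgebraic set of dimension less than $d$ [17, Chapters 2 and 3]. This set lies in the zero set of a polynomial $f$ that does not vanish identically on $\mathcal A(\nu)$. Eventually $f(\nu(e))\ne0$ and the Jacobian at $e$ has rank $d$. Take a small connected neighbourhood of $\nu(e)$. □

**Theorem 2.2** (McMullen [14]). *An $r$-dimensional polytope with at most $q$ facets has at most*

$$f(q,r)=\binom{q-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{q-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}$$

*vertices. For $2\le r<q$, equality holds for the polar of a cyclic polytope, which may be taken rational.*

The sum $\sum_j\binom{q-j}{j}$ is a Fibonacci number not exceeding $\varphi^q$. Hence

$$\sum_{r=0}^{q-1}f(q,r)\le4\varphi^q.\tag{2}$$

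## 3. Existing techniques without compactness

At a point with $\lambda=Z(x)$, the parametric technique of [4] solves

$$\max\Big\{\sum_{i=1}^p\big(N_i(y)-\lambda_iD_i(y)\big):y\in X(\lambda)\Big\}\tag{3}$$

and moves to an optimal solution. The lexicographic technique maximizes $z_1,z_2,\dots$ in turn over $X(\lambda)$. Both need their optima to be attained, and external stability does not ensure this.

**Example 3.1.** Let $X=\mathbb R^3_+$, $D=x_1+x_2+x_3+2$ and

$$z_1=(x_1+1-x_3)/D,\qquad z_2=(x_2+1-x_3)/D.$$

Then $Y$ consists of the points $(\alpha-\gamma,\beta-\gamma)$ with $\alpha,\beta>0$, $\gamma\ge0$ and $\alpha+\beta+\gamma=1$. Such a point lies below $(\alpha+\gamma/2,\beta+\gamma/2)$. Thus $Y_N=\{(t,1-t):0<t<1\}$, and this set is externally stable.

At $x^0=(0,0,2)$ we have $\lambda=(-1/4,-1/4)$. Problem (3) is unbounded along the $x_1$-axis, and neither objective attains its supremum on $X(\lambda)$. A weighted sum has a maximizer only when its two weights are equal.

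## 4. The proposed algorithm

We first replace $X$ by $X(\lambda^0)$, where $\lambda^0=Z(x^0)$, and $z_i$ by the linear fractional function

$$\frac{N_i-\lambda_i^0D_i}{N_i-\lambda_i^0D_i+D_i}.\tag{4}$$

This is a strictly increasing function of $z_i$ with values in $[0,1)$. Efficient solutions of the new problem are efficient for (1) and at least as good as $x^0$. External stability is inherited, and $L$ grows only polynomially. We keep the old notation.

The algorithm works in phases. At the start of a phase it holds $\lambda\in\mathbb Q^p$ and a set $I$ of $q$ indices such that

$$X(\lambda)\ne\emptyset,\qquad z_i\text{ is constant on }X(\lambda)\text{ for every }i\notin I.\tag{5}$$

The aim of the phase is to make one more objective constant. Put

$$U=\{\mu\in\mathbb R^I: Z_I(x)\ge\mu\text{ for some }x\in X(\lambda)\}.$$

This set is semialgebraic, downward closed and bounded above. Its closure is $\bar U=\{\mu:\mu-\delta\mathbf 1\in U\text{ for all }\delta>0\}$.

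For $\mu\in\bar U$, let $\rho_i(\mu)$ be the largest value to which $\mu_i$ can be raised without leaving $\bar U$. The description of $\bar U$ gives

$$\rho_i(\mu)=\lim_{\delta\downarrow0}\ \sup\{z_i(x):x\in X(\lambda),\ Z_I(x)\ge\mu-\delta\mathbf 1\}.\tag{6}$$

For $\mu\in K_k^I$, one linear program with $\delta=\varepsilon_{k+1}$ computes this supremum. Its value lies between $\mu_i-\delta$ and $1$, so it has no pole at $\delta=0$. Setting $\delta=0$ gives $\rho_i(\mu)\in K_k$.

The procedure $\operatorname{Lift}(\mu,j)$ replaces $\mu_i$ by $\rho_i(\mu)$ successively for all $i\in I$, beginning with $j$. It solves $q$ linear programs. Its output is a maximal point of $\bar U$, since raising later coordinates creates no room for earlier ones.

That point need not belong to $U$. The algorithm therefore keeps some of its coordinates and lowers the others by an infinitesimal. The candidates for the kept coordinates come from the cone

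$$W(\nu)=\{w\in K_k^I:w\ge0,\ w\perp V(\nu)\}.$$

**Algorithm 1.**

- **Step 0.** Apply (4). Set $\lambda=0$ and $I=\{1,\dots,p\}$.
- **Step 1.** If $I=\emptyset$, return any point of $X(\lambda)$. Otherwise set $k=0$ and $\nu=\operatorname{Lift}(\lambda_I,j)$ for some $j\in I$.
- **Step 2.** List the supports of the extreme rays of $W(\nu)$.
- **Step 3.** Find a listed set $J$ such that $\mu=\nu-\varepsilon_{k+1}\mathbf 1_{I\setminus J}$ belongs to $U$. If there is none, stop and report that $Y_N$ is not externally stable.
- **Step 4.** Choose $j\in J$ and compute $\nu'=\operatorname{Lift}(\mu,j)$. If $\nu'_j>\mu_j$, set $\nu=\nu'$, increase $k$ by one and go to Step 2.
- **Step 5.** Otherwise choose a rational $e$ with $\mu(e)\in U$ and $\rho_j(\mu(e))=\mu_j(e)$. Set $\lambda_i=\max\{\lambda_i,\mu_i(e)\}$ for $i\in I$, delete $j$ from $I$ and go to Step 1.

In the next three lemmas, $\nu\in K_k^I$ is a maximal point of $\bar U$, and $u=\nu(e)$. For $J\subset I$, define the semialgebraic function

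$$\eta_J(y)=\inf\big(\{1\}\cup\{t>0:y-t\mathbf 1_{I\setminus J}\in U\}\big).$$

By Lemma 2.1, eventually $u$ has a manifold neighbourhood $M$ in $\mathcal A(\nu)$ such that:

- **(a)** every point of $M$ is maximal in $\bar U$;
- **(b)** every coordinate projection has constant rank on $M$;
- **(c)** at every point of $M$, the extreme rays of the cone of nonnegative normal vectors have exactly the supports listed in Step 2;
- **(d)** every $\eta_J$ is continuous on $M$.

Indeed, (a)–(c) concern membership in finitely many semialgebraic sets. The supports at $u$ agree with those computed over $K_k$ because they depend only on signs of minors of the Jacobian.

**Lemma 4.1.** *Let $d=\dim V(\nu)$. Then $d\le q-1$, and Step 2 lists at most $f(q,q-d-1)$ sets.*

**Proof.** Suppose that $V(\nu)$ contains a nonzero vector $\tau\ge0$, and let $S$ be the set of its zero coordinates. By (b) and the constant rank theorem, the points of $M$ that agree with $u$ on $S$ form a submanifold, and $\tau(e)$ is tangent to it. A curve in this submanifold with initial velocity $\tau(e)$ keeps the coordinates in $S$ fixed and increases all the others. This contradicts (a).

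By Stiemke's theorem of the alternative, $V(\nu)^\perp$ therefore contains a strictly positive vector. So $W(\nu)$ is a cone over a polytope of dimension $q-d-1\ge0$ with at most $q$ facets. Apply Theorem 2.2. □

**Lemma 4.2.** *If $Y_N$ is externally stable, then Step 3 finds a set $J$.*

**Proof.** By (5), the image under $Z_I$ of an efficient solution in $X(\lambda)$ is maximal in $U$. Thus every point of $U$ lies below a maximal point of $U$.

Fix $e$ for which (a)–(d) hold. For $\ell=1,2,\dots$, choose a maximal point $a^\ell$ of $U$ with $a^\ell\ge u-\mathbf 1/\ell$. The sequence is bounded, and its cluster points lie in $\bar U$ above $u$. Hence $a^\ell\to u$.

Let $B$ be a compact neighbourhood of $u$ in $M$, and let $y^\ell$ maximize

$$\psi_\ell(y)=\min_{i\in I}\,(y_i-a_i^\ell)$$

over $B$. These functions converge uniformly to $\min_i(y_i-u_i)$. Since $u$ is maximal, it is the only maximizer of the limit on $B$. Hence $y^\ell\to u$. Moreover $\psi_\ell(y^\ell)\le0$. Otherwise $y^\ell\in\bar U$ would exceed $a^\ell$ in every coordinate, and so would some point of $U$.

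Let $S_\ell$ be the set of indices attaining the minimum in $\psi_\ell(y^\ell)$. For large $\ell$, the point $y^\ell$ is interior to $B$, so no tangent vector of $M$ at $y^\ell$ is positive on all of $S_\ell$. By Gordan's theorem, there is a nonzero nonnegative normal vector with support in $S_\ell$. It is a sum of vectors on extreme rays, so by (c) some listed $J$ is contained in $S_\ell$. Pass to a subsequence on which $J$ is constant.

For $i\in J$ we have $y_i^\ell\le a_i^\ell$. Consequently $y^\ell-t\mathbf 1_{I\setminus J}\le a^\ell$ for all $t>\|y^\ell-a^\ell\|_\infty$. Since $a^\ell\in U$, this gives $\eta_J(y^\ell)\to0$. By (d), $\eta_J(u)=0$.

For each $J$, the condition $\eta_J(\nu(e))=0$ is eventually true or eventually false. We have shown that it cannot be eventually false for all listed $J$. For a set $J$ for which it is eventually true, $\nu-\varepsilon_{k+1}\mathbf 1_{I\setminus J}\in U$. □

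**Lemma 4.3.** *If $\nu'_j>\mu_j$ in Step 4, then $\dim V(\nu')>\dim V(\nu)$.*

**Proof.** Write $u(t)=\nu'(e,t)$. Eventually in $e$, and for small $t>0$, we have

$$u(t)\in\bar U,\qquad u(t)\ge u-t\mathbf 1_{I\setminus J},\qquad u_j(t)>u_j.$$

As in the previous proof, maximality of $u$ gives $u(t)\to u$ as $t\downarrow0$. Thus a polynomial that vanishes on $\mathcal A(\nu')$ eventually vanishes at $\nu(e)$, and hence vanishes on $\mathcal A(\nu)$. This proves $\mathcal A(\nu)\subset\mathcal A(\nu')$.

Suppose that the two dimensions are equal. Irreducibility then gives $\mathcal A(\nu)=\mathcal A(\nu')$, so $u(t)\in M$ for small $t$.

Let $w$ span the extreme ray at $u$ with support $J$. By extremality, every normal vector supported in $J$ is a multiple of $w$. The projection of $M$ to $\mathbb R^J$ therefore has rank $|J|-1$, and this rank is constant by (b). So the projection maps a neighbourhood of $u$ onto a smooth hypersurface with normal $w_J$ at $u_J$. It follows that

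$$w_J\cdot(u_J(t)-u_J)=o\big(\|u_J(t)-u_J\|\big).$$

This is impossible, because $w_J$ is strictly positive and $u_J(t)-u_J$ is nonnegative and nonzero. □

A phase starts with $\dim V(\nu)=0$. By Lemmas 4.1 and 4.3 it visits Step 2 at most $q$ times, so it uses at most $q+1$ infinitesimals, including $\delta$. We next show that they can be handled in exact rational arithmetic.

**Lemma 4.4.** *Let $s$ be $L$ plus the bit length of $\lambda$ at the start of a phase. Each linear program of the phase can be replaced by one with rational data. The phase, including Step 5, takes time $2^{O(p^3\log p)}s^{O(1)}$. The new $\lambda$ has bit length $2^{O(p^3\log p)}s$.*

**Proof.** The *norm* of an integer polynomial is the sum of the absolute values of its coefficients. Say that a vector has size $(\Delta,H)$ if it can be written over a common denominator using integer polynomials of degree at most $\Delta$ and norm at most $2^H$. Initially the size is $(0,O(s))$. Subtracting an infinitesimal from some coordinates adds at most one to each entry of the size.

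Only $q$ rows of each linear program depend on $\mu$. Clear denominators row by row, add slack columns, and border the matrix with the objective and the right-hand side. The norm of a minor is at most the product of the sums of the norms in its rows. If $\mu$ has size $(\Delta,H)$, every minor therefore has degree at most $q(\Delta+1)$ and norm at most $2^{qH+O(s)}$.

The optimal value is a quotient of two minors, up to the scaling of the objective. Setting $\delta=0$ only selects coefficients of these minors. One coordinate update thus produces size at most

$$\big((q+1)(\Delta+1),\ (q+1)H+O(s)\big).$$

A phase makes at most $q(q+1)$ updates. Hence all its minors and denominators have degree at most $\Delta_*=2^{O(p^2\log p)}$ and norm at most $2^{H_*}$, where $H_*=2^{O(p^2\log p)}s$. Put

$$e_l=2^{-(H_*+1)(\Delta_*+1)^{l-1}},\qquad l=1,\dots,q+1.$$

In a polynomial obeying these bounds, distinct monomials become distinct powers of $2^{-(H_*+1)}$. The largest comes from the monomial that determines the sign in the ordered field, and that term outweighs all the others together. So substitution preserves the signs of all minors, and therefore preserves feasible and optimal bases.

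We solve the resulting rational program in polynomial time and recover the symbolic value from an optimal basis by interpolating two determinants. This arithmetic, and the examination of the $2^q$ possible supports in Step 2, take time $(\Delta_*+1)^{O(p)}s^{O(1)}$.

The same $e$ serves in Step 5. It preserves $\mu\in U$. In (6), the coefficients of the minors with respect to $\delta$ also obey the bounds and keep their signs. Thus the same basis is optimal for all small real $\delta>0$, and $\rho_j(\mu(e))=\mu_j(e)$. Finally, $\mu(e)$ has bit length $(\Delta_*+1)^{O(p)}H_*$. □

**Theorem 4.5.** *Algorithm 1 stops after solving $O(\varphi^p)$ linear programs, in time $2^{O(p^4\log p)}L^{O(1)}$. It either returns an efficient solution $\bar x$ with $Z(\bar x)\ge Z(x^0)$, or correctly reports that $Y_N$ is not externally stable. In particular, it returns such an $\bar x$ whenever $Y_N$ is externally stable.*

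**Proof.** Condition (5) holds after Step 0. After Step 5, the new set $X(\lambda)$ is nonempty because $\mu(e)\in U$. On this set $z_j=\mu_j(e)$, because $\rho_j(\mu(e))=\mu_j(e)$. So (5) is maintained.

When $I=\emptyset$, the vector $Z$ is constant on $X(\lambda)$. A point dominating a member of $X(\lambda)$ would itself lie in $X(\lambda)$. Hence every member is efficient. A report in Step 3 is correct by Lemma 4.2.

Within a phase, the values of $\dim V(\nu)$ at Step 2 are distinct. By Lemma 4.1 and (2), the phase makes at most $4\varphi^q$ feasibility tests. It also calls Lift at most $q+1$ times. The total number of linear programs is at most

$$1+\sum_{q=1}^p\big(4\varphi^q+q(q+1)\big)=O(\varphi^p).$$

The time bound follows by applying Lemma 4.4 to the $p$ phases. □

## 5. An example and two lower bounds

We first apply the algorithm to Example 3.1. The objectives are already bounded, so we omit (4) and start from $\lambda=(-1/4,-1/4)$. Here

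$$U=\{\mu:\mu_1<1,\ \mu_2<1,\ \mu_1+\mu_2\le1\}.$$

The first lift gives $\nu=(1,0)$, and the listed sets are $\{1\}$ and $\{2\}$. Only the second passes Step 3, with $\mu=(1-\varepsilon_1,0)$. Lifting gives $\nu=(1-\varepsilon_1,\varepsilon_1)$.

Now $W(\nu)$ is the ray through $(1,1)$, so $J=\{1,2\}$. The point $\nu$ lies in $U$ and cannot be raised. The choice $e_1=1/2$ is admissible in Step 5, and the second phase changes nothing. We obtain the nondominated point $(1/2,1/2)$, attained at $x=0$.

### 5.1. The number of subproblems

A *query* consists of weights $c\in\mathbb R^p_+$ and bounds $\mu\in(\mathbb R\cup\{-\infty\})^p$. The answer tells whether $X(\mu)$ is empty. If it is not, the answer gives the supremum of $c\cdot Z$ over $X(\mu)$ and tells whether it is attained. It also supplies some point of $X(\mu)$, an optimal one if possible.

Queries include weighted-sum, $\varepsilon$-constraint and lexicographic subproblems. We also allow finite bounds to lie in a field $K_l$. After undoing (4), each subproblem of Algorithm 1 is then a query in which $c$ is zero or a unit vector.

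**Theorem 5.1.** *For every $p\ge3$ there are $N=\Omega(\varphi^p/\sqrt p)$ externally stable instances with the same $p$ objective functions and a common feasible point, with the following property. A deterministic method that accesses $X$ only through queries needs, in the worst case, at least $N-1$ queries to find an efficient solution of these instances.*

**Proof.** Choose an even $r$ with $2\le r<p$ that maximizes $N=f(p,r)$. We have $f(p,2j)\ge\binom{p-j}{j}$. Stirling's formula at $j=\lfloor(5-\sqrt5)p/10\rfloor$ gives $N=\Omega(\varphi^p/\sqrt p)$.

Take a rational $r$-dimensional polytope $\{y:Cy\le\beta\}$ with $p$ facets and $N$ vertices. Define

$$E=\{t\beta-Cy:t\in\mathbb R,\ y\in\mathbb R^r\},\qquad V=E^\perp,\qquad W=E\cap\mathbb R_+^p.$$

Then $W$ is a cone over a copy of the polytope. Let $w^1,\dots,w^N$ span its extreme rays, and let $J_k$ be the support of $w^k$. The sum of these vectors is strictly positive.

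Put $g^k=\mathbf 1_{J_k}-T(\mathbf 1-\mathbf 1_{J_k})$. The only vectors of $W$ supported in $J_k$ are multiples of $w^k$. So the set $\{w\in W:\mathbf 1\cdot w=1,\ w\cdot g^k\ge0\}$ shrinks to one vertex as $T\to\infty$. Fix an integer $T$ for which these $N$ sets are pairwise disjoint. In particular, $w^k\cdot g^k>0>w^l\cdot g^k$ for $l\ne k$.

Instance $k$ is

$$Z(v,g,h)=\frac{v+g}{h},\qquad X_k=\{(v,g,h):v\in V,\ g\in[-\mathbf 1,g^k],\ h\ge1\},$$

where the brackets denote a line segment. Let $X_0$ be the common subset with $g=-\mathbf 1$. By the choice of $T$:

$$\text{each nonzero }w\in W\text{ satisfies }w\cdot Z<0\text{ on }X_k\text{ for all but at most one }k\ge1.\tag{7}$$

*External stability.* Some combination $\bar w$ of all the $w^l$, with positive coefficients, satisfies $\bar w\cdot g^k=0$. Then $\bar w>0$, and $\bar w\cdot Z\le0$ on $X_k$, with equality exactly when $g=g^k$. So all points with $g=g^k$ are efficient.

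Any other point has image $v'+s(\theta g^k-(1-\theta)\mathbf 1)$, where $v'\in V$, $0<s\le1$ and $0\le\theta<1$. This is dominated by $v'+s'g^k\in Y_N$, with $s'=s\theta$ if $\theta>0$, and with any small $s'>0$ if $\theta=0$. Thus each instance is externally stable, and no two instances share an efficient solution.

*Answers to a query.* We claim that an answer valid for $X_0$ is valid for all but at most one $X_k$. Note that $Z(X_0)=\{v-s\mathbf 1:v\in V,\ 0<s\le1\}$. Hence $X_0(\mu)$ is nonempty exactly when some $v\in V$ exceeds $\mu$ in every coordinate.

Suppose that $X_0(\mu)$ is empty. Motzkin's theorem of the alternative gives a nonzero $w\in W$, supported on the finite coordinates of $\mu$, with $w\cdot\mu\ge0$. By (7), $X_k(\mu)$ is empty for all but at most one $k$.

Suppose that $X_0(\mu)$ is nonempty. If $c=0$, or if the supremum is infinite, the claim follows from $X_0\subset X_k$. Otherwise the supremum is

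$$\omega=\max\{c\cdot v:v\in V,\ v\ge\mu\},$$

because this program is strictly feasible. Duality gives $\pi\ge0$, supported on the finite coordinates of $\mu$, with $w=c+\pi\in W$ and $\omega=-\pi\cdot\mu$. Every $z\ge\mu$ satisfies $c\cdot z\le w\cdot z+\omega$. By (7), the supremum is $\omega$, and is not attained, both for $X_0$ and for all but at most one $X_k$.

This proves the claim for real bounds. For bounds in $K_l$, apply it to $\mu(e)$. Agreement of the answers for $X_0$ and $X_k$ is a semialgebraic condition, so it eventually fails for at most one $k$.

Now answer every query as for $X_0$. After $N-2$ queries, two instances are still consistent with all the answers, and no output is efficient for both. □

Allowing the parametric problem (3) as a further query does not help. It is unbounded on every $X_k$ when $X_0(\lambda)\neq\emptyset$, and otherwise it is infeasible for all but at most one $k$.

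### 5.2. Methods that read the data

The next reduction builds on the known hardness of norm maximization and polytope containment [18,19]. The additional requirement here is to make the resulting instances externally stable.

**Theorem 5.2.** *When $p$ is part of the input, finding an efficient solution is NP-hard even if $Y_N$ is promised to be externally stable and all objectives have the same denominator. Under the exponential time hypothesis [20], this task has no algorithm with running time $2^{o(p)}L^{O(1)}$.*

**Proof.** Take a 3-CNF formula with $k$ variables. Give the literals of variable $j$ the values $y_j$ and $-y_j$. Let $P$ be the set of $y\in[-1,1]^k$ for which the three literal values in each clause sum to at least $-1$. It contains $0$ and every satisfying assignment in $\{\pm1\}^k$.

Put $\kappa=k-1/2$. On $X=\{(a,y,h):a\in\mathbb R^k,\ y\in P,\ h\ge1\}$, consider the $p=2k+1$ objectives

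$$z_j^\pm=\frac{a_j\pm y_j}{h}\quad(1\le j\le k),\qquad z_0=-\frac{\kappa+\sum_ja_j}{h}.$$

The quantity

$$\gamma=z_0+\sum_j\max\{z_j^+,z_j^-\}=\frac{\|y\|_1-\kappa}{h}$$

is a nondecreasing function of the objective vector. If $\gamma\ge0$, then $|y_j|\ge1/2$ for all $j$. The signs of $y$ then satisfy the formula, since a false clause would have sum at most $-3/2$.

Fix $x\in X$ with objective values $z_j^\pm,z_0$. For $y'\in P$ and $0<t\le1$, define $x'=(a',y',1/t)$ by

$$ta'_j=\max\{z_j^+-ty'_j,\ z_j^-+ty'_j\}.$$

Then $z_j^\pm(x')\ge z_j^\pm$, and $z_0(x')\to z_0-\gamma(x)$ as $t\downarrow0$. If $\gamma(x)<0$, the point $x'$ therefore dominates $x$ for small $t$. Hence every efficient solution has $\gamma\ge0$ and yields a satisfying assignment.

Now let the formula be satisfiable. We show that every $x$ lies below a point with $\gamma>0$ in the objective space.

- If $\gamma(x)<0$, take any satisfying assignment as $y'$.
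- If $\gamma(x)=0$, take $y'=\operatorname{sign}y$. For small $t$ we have $ta'_j=\max\{z_j^+,z_j^-\}-t$, so $z_0(x')=z_0+t/2$.

In both cases, for small $t$, the point $x'$ dominates $x$ and $\gamma(x')=t/2>0$.

If $\gamma(x')>0$, the set $X(Z(x'))$ is compact. Indeed, on it $1/(2h)\ge\gamma\ge\gamma(x')$, which bounds $h$. The bounds on $z_j^+$ and $z_0$ then bound $a$. A maximizer of the sum of the objectives on this set is efficient. Thus $Y_N$ is externally stable.

To decide satisfiability, run the supposed algorithm for its time bound and check the signs of its output. Since $p=2k+1$, both assertions follow. □

## 6. Concluding remarks

Compactness can be replaced by external stability without giving up linear programming or, for a fixed number of objectives, polynomial time. The price appears in the dependence on $p$. On a polytope, $p$ subproblems suffice. Under external stability alone, the worst-case number of queries for deterministic methods lies between $\Omega(\varphi^p/\sqrt p)$ and $O(\varphi^p)$.

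The factor $\sqrt p$ between these bounds remains open. The bit lengths allowed by Lemma 4.4 are very large, so we make no claim of practical speed, and it would be useful to know whether time $2^{O(p)}L^{O(1)}$ is possible. Finally, Algorithm 1 is not a test for external stability: a negative report is always correct, but the algorithm may also succeed on an instance that lacks the property.

## References

[1] I.M. Stancu-Minasian, Fractional Programming: Theory, Methods and Applications, Kluwer, 1997.

[2] J.S.H. Kornbluth, R.E. Steuer, Multiple objective linear fractional programming, Manage. Sci. 27 (1981) 1024–1039.

[3] J.P. Costa, Computing non-dominated solutions in MOLFP, Eur. J. Oper. Res. 181 (2007) 1464–1475.

[4] E. Valipour, M.A. Yaghoobi, M. Mashinchi, An iterative approach to solve multiobjective linear fractional programming problems, Appl. Math. Model. 38 (2014) 38–49.

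[5] W. Dinkelbach, On nonlinear fractional programming, Manage. Sci. 13 (1967) 492–498.

[6] J.G. Ecker, I.A. Kouada, Finding efficient points for linear multiple objective programs, Math. Program. 8 (1975) 375–377.

[7] H.P. Benson, Existence of efficient solutions for vector maximization problems, J. Optim. Theory Appl. 26 (1978) 569–580.

[8] N.T.T. Huong, J.-C. Yao, N.D. Yen, Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets, J. Global Optim. 78 (2020) 545–562.

[9] N.T.T. Huong, Approximate solutions in linear fractional vector optimization, arXiv:2412.08454.

[10] D.S. Kim, T.-S. Pham, N.V. Tuyen, On the existence of Pareto solutions for polynomial vector optimization problems, Math. Program. 177 (2019) 321–341.

[11] L. Jiao, J.H. Lee, T.-S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983.

[12] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, 2006.

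[13] R.G. Jeroslow, Asymptotic linear programming, Oper. Res. 21 (1973) 1128–1141.

[14] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[15] M. Ehrgott, Multicriteria Optimization, second ed., Springer, 2005.

[16] A. Charnes, W.W. Cooper, Programming with linear fractional functionals, Naval Res. Logist. Q. 9 (1962) 181–186.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[18] R.M. Freund, J.B. Orlin, On the complexity of four polyhedral set containment problems, Math. Program. 33 (1985) 139–145.

[19] O.L. Mangasarian, T.-H. Shiau, A variable-complexity norm maximization problem, SIAM J. Algebraic Discrete Methods 7 (1986) 455–461.

[20] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62 (2001) 367–375.
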